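\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}

\title{Recombining sentences: mixing times of\\ local communication models for toric grammars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Catoni and Mainguy proposed to model a language by a Markov chain that cuts and pastes the constituents of a set of sentences. We bound the time needed to reach equilibrium when the sentences are parsed and each step is local. Moves that cut at most four edges connect all treebanks with the same rule counts. The resulting chain mixes from any start in $O(k^2H^2N^{13}\log N)$ steps. Here $N$ is the number of edges, $k$ the number of non terminal symbols, and $H$ the largest expected lifetime of an explicit killed walk on these symbols. The bound is polynomial for each fixed context free grammar, and uniformly polynomial over linear grammars. For a sample from any probabilistic context free grammar with finite derivations, it is, with probability $1-\varepsilon$, polynomial in $N$, $1/\varepsilon$ and the size of the grammar. The linear case gives a polynomial bound for the swap algorithm of Kandel, Matias, Unger and Winkler. The factor $H$ cannot be removed: some branching grammars need a time exponential in their size. For a fixed grammar we also obtain polynomial bounds for plain crossing-over when the rules are repeated, and for a chain that parses ambiguous sentences anew using the rules of the other sentences.
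\end{abstract}

\section{Introduction to a local communication model}

The usual way to get a new sample from an old one is to estimate a distribution and to draw from it. Catoni and Mainguy \cite{CM13} suggested another way, suited to natural language. A speaker splits the sentences of a text into constituents and merges the constituents into a new text. This defines a Markov chain on texts, which they call a communication model. They proved that, for a fixed reference grammar, its states fall into finite recurrent classes. Their language model is the invariant measure of a class, and it is computed by running the chain.

How long must one cut and paste before the original sentences are forgotten? The analysis of \cite{CM13} gives no bound. Moreover, a single step of that chain rebuilds the whole text and starts again whenever the pieces fail to fit. The elementary operation behind the model is much smaller: it moves a constituent from one place to another. We study the chains made of such local operations.

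Consider a parsed text. Cut at most four edges of its derivation trees and paste the pieces back at random, respecting the labels. If the trees are an independent sample from a probabilistic context free grammar, they remain an exact sample from it after any number of steps, although the speaker never learns the probabilities. We prove the following.

\begin{itemize}
\item The rule counts are the only quantities conserved by the chain (Theorem \ref{th:connect}).
\item The mixing time is bounded by a fixed polynomial in the size of the text and in one number $H$, obtained from the rule counts by solving a linear system (Theorem \ref{th:main}). This is our main result. It holds for every grammar and every starting point.
\item The number $H$ is polynomial for each fixed grammar and uniformly so for linear grammars. On a typical sample from any probabilistic grammar with finite derivations, it is polynomial in the sizes of the text and of the grammar (Proposition \ref{pp:H}). On the other hand, there are texts on which $H$ is exponential and every local chain is exponentially slow (Proposition \ref{pp:slow}).
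\end{itemize}

Section \ref{sec:ext} draws two further consequences, with exponents depending on the grammar. Exchanges of one constituent between two sentences suffice when suitable rules occur twice. For ambiguous grammars, mixing remains polynomial if a sentence may also be parsed anew whenever its rules all occur elsewhere in the text. Our kernels are local counterparts of the kernel of \cite{CM13}. We prove nothing about the partial parses used there.

\section{Toric grammars and their forests}

The exchange of constituents is the invariance that defines Markov substitute processes \cite{CM16}. It is also used for data augmentation \cite{SLG} and in genetic programming, where its equilibrium has been studied \cite{PLD}. The rates of convergence known to us concern grammars without branching. With one non terminal symbol, the exchange is essentially the top-swap shuffle, whose relaxation time is found in \cite{BCTV}. With many symbols and one sentence, the states are Euler trails. Their connectivity under block exchanges was conjectured by Ukkonen \cite{Ukk} and proved by Pevzner \cite{Pev}. Kandel, Matias, Unger and Winkler \cite{KMUW} proposed the corresponding chain and left its efficiency unproved. Anari \cite{Anari} recently obtained a sharp bound for a related walk on graphs of degree two. We return to these works in Section \ref{sec:markov}.

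We keep the bracket notation of \cite{CM13}. An \emph{expression} is a sequence $[_i\,a$, where $i\ge0$ and $a$ is a non empty string of words and closing brackets $]_j$, $j\geq1$, not reduced to one closing bracket. It stands for the rule rewriting the non terminal $i$ as $a$. It is \emph{global} if $i=0$ and \emph{local} otherwise. A \emph{toric grammar} will be a finite multiset of expressions, and the multiplicity of an expression is its \emph{weight}. A \emph{derivation tree} is obtained from a global expression by recursively attaching an expression $[_j\,a$ to each bracket $]_j$. A \emph{treebank} is a finite multiset of finite derivation trees. The expressions it uses form a toric grammar.

For example, the grammar
\[
[_0\ \textit{Mary says}\ ]_1\qquad [_1\ \textit{Paul thinks}\ ]_2\qquad [_1\ \textit{Peter hopes}\ ]_2\qquad [_2\ \textit{that}\ ]_1\qquad [_2\ \textit{so .}
\]
can be assembled in exactly two ways:
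\begin{center}
\textit{Mary says Paul thinks that Peter hopes so .}\\
\textit{Mary says Peter hopes that Paul thinks so .}
\end{center}
Each of the four closing brackets changes its partner from one sentence to the other. Three cuts are therefore not enough in general.

To formalize this, let us distinguish the copies of each expression and forget the words.

\begin{dfn}[Stocks and forests]
A \emph{stock} $\cS$ consists of finite sets $R$ of \emph{roots}, $V$ of \emph{nodes} and $B$ of \emph{slots}. Each slot $s$ has an owner $o(s)\in R\cup V$. Each node or slot has a label $\lambda(\cdot)$, and each label $i$ is carried by the same number $n_i\ge1$ of nodes and of slots. We write $N=|V|$, and $k$ for the number of labels.

A \emph{filling} is a label preserving bijection $\pi:V\to B$. The node $v$ \emph{occupies} $\pi(v)$, and its parent is $o(\pi(v))$. A filling is a \emph{forest} if the parent map has no cycle. Each node $v$ then belongs to the tree of a root $r_\pi(v)$. The set of forests is $\Omega=\Omega(\cS)$.
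\end{dfn}

The stock of a treebank has one root for each copy of a global expression, one node for each copy of a local expression, and one slot for each closing bracket. Let $c_e$ be the weight of $e$. Every ordered sequence of trees with these weights comes from exactly $\prod_e c_e!$ pairs made of a forest and an ordering of the roots. Hence the uniform law on $\Omega$ gives the conditional law, given the rule counts, of an independent sample from any probabilistic context free grammar.

\begin{dfn}[Swaps]
Let $u\ne v$ be nodes with the same label. The \emph{swap} $\pi\mapsto\pi^{uv}$ exchanges their slots. If $\pi$ is a forest and $r_\pi(u)\neq r_\pi(v)$, the swap is a \emph{crossing-over}. Two distinct forests are \emph{neighbours}, written $\pi\sim\pi'$, if they differ by one swap or by two successive swaps. The intermediate filling need not be a forest. We write $\delta(\pi,\pi')\in\{2,3,4\}$ for the number of nodes on which they differ.
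\end{dfn}

Let $\pi$ be a forest. If neither of $u,v$ is an ancestor of the other, $\pi^{uv}$ is a forest. In particular, the crossing-over at $u,v$ is an involution of the set of forests where $u$ and $v$ lie in different trees. If $u$ is an ancestor of $v$, then $\pi^{uv}$ has exactly one cycle, formed by the path from $u$ to the parent of $v$, and $v$ stays attached to its root. Conversely, let $\rho$ be a filling with exactly one cycle. Then $\rho^{uv}$ is a forest if and only if one of $u,v$ is on the cycle and the other is attached to a root. We call such a forest an \emph{insertion} of $\rho$.

\begin{dfn}[Label walk]
From label $i$, the \emph{label walk} picks a uniform slot of label $i$. It jumps to the label of its owner, and is killed if the owner is a root. Let $P$ be its substochastic transition matrix, and put
\[
G=\sum_{t\ge0}P^t,\qquad H=\max_i\sum_jG(i,j).
\]
\end{dfn}

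Thus $H$ is the largest expected lifetime of the walk. The next lemma is a form of the classical enumeration of multitype forests, for which see \cite{BM,CL}.

\begin{lemma}\label{lm:count}
We have $|\Omega|=\det(I-P)\prod_in_i!$. Hence $\Omega\ne\varnothing$ if and only if $H<\infty$, and in that case $\prod_i(n_i-1)!\le|\Omega|\le\prod_in_i!$.
\end{lemma}

\begin{proof}
For a uniform filling, let $Q(v,w)=\one[w\text{ is the parent of }v]$, $v,w\in V$. Then $\det(I-Q)$ is the indicator of $\Omega$. The expectation of each principal minor of $Q$ is the same minor of $\mathbb EQ$. Indeed, if two of its rows have the same label, both quantities vanish by antisymmetry, and otherwise its rows are independent. So $\mathbb E\det(I-Q)=\det(I-\mathbb EQ)$.

Let $X(v,i)=\one[\lambda(v)=i]$, and let $Y(i,w)$ be the fraction of the slots of label $i$ owned by $w$. Then $\mathbb EQ=XY$ and $P=YX$, which gives the formula. For the lower bound, note that $\det(I-P)\prod_in_i$ is an integer.
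\end{proof}

From now on all stocks have at least one forest. The letter $C$ denotes constants that may change from line to line. They are absolute unless stated otherwise.

\section{A roadmap towards the mixing theorem}

We reveal a forest from the roots downwards, one slot at a time, in the manner of the martingale and inductive methods of \cite{LY,FM}. We must then compare the means of a function $f$ over the forests where the next slot receives $u$ and over those where it receives $v$. A swap compares them, unless it closes a cycle. The whole problem is thus to control the correlation between $f$ and the tree that contains a given node.

The indicator of a tree satisfies one linear equation for each label, because nodes and slots are balanced inside the tree. Solving these equations writes the indicator as a constant plus terms that change sign under a crossing-over. The coefficients come from the Green function $G$. This proves connectivity.

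It does not yet give a rate. The relevant Green function is that of the part still to be revealed, and it can be exponentially larger than $H$. However, the only labels whose transitions have changed are those of the slots already reached. We can therefore reopen such a slot, with the most visited of these labels, and use it to store a subtree. A $2\times2$ determinant turns the linear identity into one where the large coefficients appear on both sides and cancel.

\section{Non stochastic recombination}

For a label $l$, let $\cS^l$ be the stock $\cS$ with three additions: a root $*$, a slot $s_*$ of label $l$ owned by $*$, and a node $z$ of label $l$ that owns no slot. We identify $\Omega$ with the set of forests of $\cS^l$ where $z$ occupies $s_*$.

Fix a node $x\in V$ with label $i$. Using the label walk and the slots of $\cS$ only, put
\[
\eta_j=\frac{G(i,j)}{n_j},\qquad g(w)=\sum_{s:\,o(s)=w}\eta_{\lambda(s)},\qquad \gamma_v=\frac{g(v)+\one[v=x]}{n_{\lambda(v)}},
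\]
for $w\in R\cup V$ and $v\in V$. For $A\subset R$, write $g(A)=\sum_{r\in A}g(r)$.

\begin{lemma}[Balance identity]\label{lm:balance}
We have $0\le\gamma_v\le\eta_{\lambda(v)}$. Give a vector $\phi_r$ to each root of $\cS^l$. For a forest $\pi$ of $\cS^l$, put $\phi_v=\phi_{r_\pi(v)}$. Then
\begin{equation}\label{eq:balance}
\sum_{\substack{v,w\in V\\ \lambda(v)=\lambda(w)}}\gamma_v(\phi_v-\phi_w)
=\phi_x-\sum_{r\in R}g(r)\phi_r+\eta_l(\phi_z-\phi_*).
\end{equation}
The last term vanishes when $\pi\in\Omega$.
\end{lemma}

\begin{proof}
The relation $G=I+GP$ reads $\sum_{\lambda(v)=j}\gamma_v=\eta_j$. This gives the first claim, and shows that the left-hand side of \eqref{eq:balance} is
\[
\phi_x+\sum_{v\in V}g(v)\phi_v-\sum_{w\in V}\eta_{\lambda(w)}\phi_w .
\]
Each node has the same vector as the owner of the slot it occupies. Summing over the slots of $\cS^l$ with weights $\eta$, we get
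\[
\sum_{w\in V}\eta_{\lambda(w)}\phi_w+\eta_l\phi_z=\sum_{v\in V}g(v)\phi_v+\sum_{r\in R}g(r)\phi_r+\eta_l\phi_* .\qedhere
\]
\end{proof}

We write $\bar f$ for the mean of $f$ on $\Omega$.

\begin{lemma}\label{lm:invariant}
For $A\subset R$, exactly $g(A)|\Omega|$ forests satisfy $r_\pi(x)\in A$. If $f:\Omega\to\mathbb R$ is invariant under crossings-over, then $\sum_\pi(f(\pi)-\bar f)\,\one[r_\pi(x)\in A]=0$.
\end{lemma}

\begin{proof}
Take $\phi_r=\one[r\in A]$. The function $\phi_v-\phi_w$ vanishes when $v$ and $w$ are in the same tree, and otherwise changes sign under their crossing-over. Multiply \eqref{eq:balance} by an invariant function $f$ and sum over $\Omega$. This gives $\sum_\pi f(\pi)(\phi_x-g(A))=0$. Apply this to $1$ and to $f-\bar f$.
\end{proof}

Let us now describe how a forest is revealed. Fix an order on $B$. At each step, take the first slot that is not yet filled and whose owner is a root or a revealed node, and reveal its occupant. A \emph{prefix} $F$ is the restriction of a forest to the nodes revealed in the first $t$ steps, for some $t\le N$. When $t<N$, the prefix determines the next slot $s$.

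Let $f_F$ be the mean of $f$ over the forests extending $F$. Let $Z_u$ be the number of those in which $u$ occupies $s$, and $f_u$ the mean of $f$ over them. We only consider nodes $u$ with $Z_u>0$. For each $F$, fix a node $v=v(F)$ maximizing $Z_v$. Telescoping $f(\pi)-\bar f$ along the prefixes of $\pi$ gives
\begin{equation}\label{eq:telescope}
\sum_{\pi\in\Omega}|f(\pi)-\bar f|\le\sum_F\sum_uZ_u|f_u-f_F|\le2\sum_F\sum_{u\ne v}Z_u|f_u-f_v|.
\end{equation}

\begin{dfn}[Reduced stock]\label{df:reduced}
Given $F$ and $u\neq v$ as above, the stock $\cJ=\cJ(F,u)$ is the following. Its roots are the roots of $\cS$, the revealed nodes, $u$ and $v$. Its nodes are the other nodes of $\cS$ and a new node $x$ of label $\lambda(s)$, owning no slot. Its slots are those not filled by $F$, except $s$.

For a forest $\omega$ of $\cJ$, let $\omega_u$ be the filling of $\cS$ that extends $F$, sends $u$ to $s$ and $v$ to $\omega(x)$, and agrees with $\omega$ elsewhere. Let $\omega_v=(\omega_u)^{uv}$. Put
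\[
\Psi(\omega)=\omega_u\ \text{ if }r_\omega(x)\ne v,\qquad\Psi(\omega)=\omega_v\ \text{ otherwise.}
\]
\end{dfn}

The map $\omega\mapsto\omega_u$ is a bijection from $\{r_\omega(x)\neq v\}$ onto the forests counted by $Z_u$. Likewise $\omega\mapsto\omega_v$ is a bijection from $\{r_\omega(x)\ne u\}$ onto those counted by $Z_v$. In particular $\cJ$ has a forest, and $\Psi(\omega)$ is always a forest.

\begin{thm}\label{th:connect}
For every stock, the graph $(\Omega,\sim)$ is connected.
\end{thm}

\begin{proof}
Let $f$ take equal values on neighbours, and consider a reduced stock $\cJ$. A crossing-over of $\omega$ changes each of $\omega_u$ and $\omega_v$ by one swap, and so changes $\Psi(\omega)$ by at most two swaps. Thus $f\circ\Psi$ is invariant under crossings-over. Moreover $f(\omega_u)=f(\omega_v)$ when both are forests. By Lemma \ref{lm:invariant} applied to $\cJ$, both $f_u$ and $f_v$ equal the mean of $f\circ\Psi$. By \eqref{eq:telescope}, $f$ is constant.
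\end{proof}

\section{Random recombination}

\begin{dfn}[Local communication kernel]
With probability $1/2$, the kernel $q$ does nothing. Otherwise it draws four nodes independently and uniformly. It then replaces $\pi$ by a uniform forest among those that agree with $\pi$ outside these nodes.
\end{dfn}

This kernel is symmetric, and
\begin{equation}\label{eq:qlower}
q(\pi,\pi')\ge N^{-\delta(\pi,\pi')}/48,\qquad \pi\sim\pi'.
\end{equation}
The \emph{mixing time} $\tmix$ of a kernel is the number of steps after which it is within $1/4$ of its invariant law in total variation, from every start. We use the conductance bound of Sinclair and Jerrum \cite{SJ} in the following form. If a kernel $\tilde q$ on a finite set is reversible for $\mu$, holds with probability at least $1/2$, and satisfies
\begin{equation}\label{eq:cheeger}
\sum_\pi\mu(\pi)|f(\pi)-\mu(f)|\le\Gamma\sum_{\pi,\pi'}\mu(\pi)\tilde q(\pi,\pi')|f(\pi)-f(\pi')|\qquad\text{for all }f,
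\end{equation}
then $\tmix\le\lceil8\Gamma^2\log(4/\min\mu)\rceil$. Indeed, indicator functions show that its conductance is at least $1/(2\Gamma)$.

\begin{thm}[Mixing theorem]\label{th:main}
For every stock with $N\geq2$ and every $f:\Omega\to\mathbb R$,
\begin{equation}\label{eq:main}
\sum_{\pi}|f(\pi)-\bar f|\le C\,kH\sum_{\pi\sim\pi'}N^{6-\delta(\pi,\pi')}\,|f(\pi)-f(\pi')|.
\end{equation}
Consequently the local communication kernel satisfies
\[
\tmix\le C\,k^2H^2N^{13}\log N .
\]
\end{thm}

\begin{proof}
Inequality \eqref{eq:main} is proved in Appendix \ref{app:main}. Together with \eqref{eq:qlower}, it gives \eqref{eq:cheeger} with $\Gamma=CkHN^6$. Finally $|\Omega|\le N!$.
\end{proof}

The key to \eqref{eq:main} is the following quantitative form of Lemma \ref{lm:invariant}. Its bound involves only a \emph{ratio} of Green functions.

\begin{lemma}[Storage lemma]\label{lm:storage}
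Let $x$ be a node of label $i$, and let $G(i,l)>0$. For $f:\Omega(\cS^l)\to\mathbb R$, put
\[
\Delta(f)=\sum|f(\pi)-f(\pi^{vw})|,\qquad M=\frac{\max_jG(i,j)}{G(i,l)},
\]
where the sum is over the forests $\pi$ of $\cS^l$ and the ordered pairs $(v,w)$ that define a crossing-over of $\pi$. There is a number $\zeta$ such that, for all $A\subset R$,
\begin{equation}\label{eq:storage}
\Bigl|\sum_{\pi\in\Omega}(f(\pi)-\zeta)\,\one[r_\pi(x)\in A]\Bigr|\le M\Delta(f).
\end{equation}
Moreover, $x$ is in the tree of $*$ in exactly $G(i,l)|\Omega|$ forests of $\cS^l$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lm:balance} with $\phi=(a,b)\in\mathbb R^2$, where $a$ indicates that the root is in $A$ and $b$ that it is $*$. Take the determinant of $\phi_x$ with each side of \eqref{eq:balance}. We obtain
\begin{equation}\label{eq:det}
\sum_{v,w}\gamma_v\det(\phi_x,\phi_v-\phi_w)=g(A)\,b_x-\eta_l\,\theta,\qquad\text{where }\theta=a_x(1-b_z)+b_xa_z .
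\end{equation}
Each determinant on the left lies in $\{-1,0,1\}$, and vanishes when $v$ and $w$ are in the same tree. Otherwise their crossing-over reverses $\phi_v-\phi_w$ and adds to $\phi_x$ a multiple of $\phi_v-\phi_w$. So it changes the sign of the determinant.

Multiply \eqref{eq:det} by $f$, sum over $\Omega(\cS^l)$, and divide by $n_l\eta_l=G(i,l)$. Since $\gamma_v\le\max_jG(i,j)$, we get
\begin{equation}\label{eq:X}
\Bigl|g(A)X-\frac1{n_l}\sum_{\Omega(\cS^l)}f\theta\Bigr|\le\frac M2\Delta(f),\qquad\text{where }X=\frac1{G(i,l)}\sum_{\Omega(\cS^l)}f\,b_x .
\end{equation}
Note that $X$ does not depend on $A$.

We have $\theta=0$ when $b_z=1$. The forests with $b_z=0$ are the $\pi^{yz}$, where $\pi\in\Omega$ and $y\in V$ has label $l$, and each is obtained once. For them, $\theta(\pi^{yz})=a_x(\pi)$. Indeed, if $x$ is in the subtree of $y$, it moves to the tree of $*$ while $z$ enters the tree it left. Otherwise $x$ does not change trees. Therefore
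\[
\Bigl|\frac1{n_l}\sum_{\Omega(\cS^l)}f\theta-\sum_\Omega f\,a_x\Bigr|\le\sum_{\pi\in\Omega}\sum_y|f(\pi^{yz})-f(\pi)|\le\frac12\Delta(f).
\]
Since $M\ge1$, this and \eqref{eq:X} give $|\sum_\Omega fa_x-g(A)X|\le M\Delta(f)$. By Lemma \ref{lm:invariant}, $g(A)|\Omega|=\sum_\Omega a_x$, so \eqref{eq:storage} holds with $\zeta=X/|\Omega|$. For $f=1$ and $A=R$ we find $X=|\Omega|$, which is the last claim.
\end{proof}

\section{Fast and slow grammars}

Let us now estimate $H$. The \emph{depth} of a stock is the least $d$ such that the label walk can be killed within $d$ steps from any label. It is at most $k$. A grammar is \emph{linear} if each local expression has at most one closing bracket.

\begin{prop}\label{pp:H}
\begin{enumerate}
\item[(i)] For a stock of depth $d$, we have $H\le dN^d$.
\item[(ii)] For a linear grammar, we have $H\le kN$.
\item[(iii)] Consider any fixed number of independent trees from a probabilistic context free grammar with $k_0\geq1$ positive labels, whose derivations are almost surely finite. With probability at least $1-\varepsilon$, their stock satisfies $H\le2k_0(N+1)^2/\varepsilon$.
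\end{enumerate}
\end{prop}

In (iii) we put $H=0$ if $N=0$. By Theorem \ref{th:main}, the three cases give mixing times at most
\[
Ck^2d^2N^{2d+13}\log N,\qquad Ck^4N^{15}\log N,\qquad Ck_0^4\,\varepsilon^{-2}N^{17}\log N .
\]
The last bound does not depend on the rule probabilities, and the grammar may be critical.

\begin{proof}
(i) In any $d$ consecutive steps, the walk is killed with probability at least $N^{-d}$.

(ii) Start the walk at $i$. Then $\eta_j=G(i,j)/n_j$ is the expected number of times it picks a given slot of label $j$. Let $\theta\ge0$ be such that $L=\{j:\eta_j>\theta\}$ is not empty. Call a slot an \emph{exit} if it has a label in $L$ and makes the walk leave $L$ or die. Call it an \emph{entrance} if it has a label outside $L$ and leads into $L$.

The nodes with a label in $L$ own at most $\sum_{j\in L}n_j$ slots. So there are at least as many exits as entrances, and there is at least one exit since $H<\infty$. The walk exits at most once more than it enters. Hence
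\[
1\ge\sum_{\text{exits}}\eta_{\lambda(s)}-\sum_{\text{entrances}}\eta_{\lambda(s)}\ge\sum_{\text{exits}}(\eta_{\lambda(s)}-\theta)\ge\min_L\eta-\theta .
\]
Starting from $0$, the successive values of $\eta$ thus differ by at most $1$. So $\eta\le k$ and $\sum_jn_j\eta_j\le kN$.

(iii) For a label $l$ of the stock, let $\Omega_*^l$ be the set of forests of $\cS^l$ where $z$ is in the tree of $*$. The other forests of $\cS^l$ are the $n_l|\Omega|$ forests $\pi^{yz}$. The last claim of Lemma \ref{lm:storage} gives $G(i,l)\le n_l+|\Omega_*^l|/|\Omega|$, and so
\[
H\le N+\sum_l|\Omega_*^l|/|\Omega| .
\]
A forest of $\Omega_*^l$ describes a treebank together with a \emph{context} $\chi$, that is, a derivation from $l$ in which one bracket $]_l$ is left open. Let $|\chi|\geq0$ be the number of expressions of $\chi$, and $p(\chi)$ the product of their probabilities.

Let there be $n$ trees, with rule counts $c$. The number of ordered samples with these counts is $|\Omega|\,n!/\prod_ec_e!$. The number of pairs made of an ordered sample and a context, with total counts $c$, is $|\Omega^l_*|\,n!/\prod_ec_e!$. Multiply by the product of the rule probabilities and sum over $c$. Counting the ratio as $0$ when $l$ does not occur, we get
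\[
\mathbb E\Bigl[\frac{|\Omega_*^l|}{|\Omega|\,(N+1)^2}\Bigr]\le\sum_\chi\frac{p(\chi)}{(|\chi|+1)^2}.
\]
Consider the contexts whose open bracket is the $t$-th non terminal met in depth first order. They satisfy $|\chi|+1\ge t$. Their total weight is at most $1$, because they are distinct outcomes of the random leftmost derivation that skips its $t$-th non terminal. The sum is therefore at most $\sum_tt^{-2}<7/4$. Thus $\mathbb E[H/(N+1)^2]\le1/4+7k_0/4\le2k_0$, and Markov's inequality concludes.
\end{proof}

The uniform bound of the linear case does not survive branching.

\begin{prop}\label{pp:slow}
For each $m\ge1$ there is a stock with two roots, $N=6m$ nodes, at most four slots per owner, and $H=3(2^{m+1}-m-2)$, with the following property. Any kernel that preserves the uniform law on $\Omega$ and moves at most $\kappa$ nodes per step has
\[
\tmix\ge2^{m-\kappa-3}.
\]
\end{prop}

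\begin{proof}
The roots are $h_0$ and $h_{2m+1}$. Each label $i\in\{1,\dots,2m\}$ is carried by a node $h_i$ and by two nodes that own no slot. If $i\le m$, one slot of label $i$ is owned by $h_{i-1}$ and two by $h_{i+1}$. If $i>m$, two are owned by $h_{i-1}$ and one by $h_{i+1}$.

Fold the label walk by the symmetry $i\leftrightarrow2m+1-i$. Its mean passage times $\tau_i$ from $i$ to $i-1$ satisfy $\tau_m=3$ and $\tau_i=3+2\tau_{i+1}$. Their sum is the stated value of $H$.

A filling is a forest if and only if, for some $j\in\{0,\dots,2m\}$, the parent of $h_i$ is $h_{i-1}$ for $i\le j$ and $h_{i+1}$ for $i>j$. There are $4^m2^{|j-m|}$ forests with a given $j$, and one step changes $j$ by at most $\kappa$. The event $\{j<m\}$ has probability less than $1/2$. Conditionally on it, the stationary chain leaves it in one step with probability at most $2^{\kappa+1-m}$. The mixing time is at least a quarter of the inverse of this probability \cite[Section 7.2]{LP}.
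\end{proof}

If each root and each node is given a word of its own, the grammar is unambiguous and $j$ can be read in the text. The indicator of $\{j<m\}$ also shows that the dependence on $H$ in \eqref{eq:main} is optimal up to a power of $N$.

\section{Crossing-over and parsing}\label{sec:ext}

The simplest speaker only exchanges constituents between two different sentences. This cannot always work, since it leaves a text of one sentence unchanged. A little repetition is enough.

\begin{dfn}[Redundancy]
A toric grammar is \emph{$d$-redundant} if for each of its labels $i\geq1$ there is a sequence of at most $d$ expressions, all of weight at least $2$, as follows. The first is global, each contains a closing bracket matching the opening bracket of the next, and the last contains $]_i$.
\end{dfn}

This holds if every label appears within depth $d$ in some tree that occurs twice. For a fixed probabilistic grammar with finitely many rules and finite derivations, it holds with $d=k_0$ with a probability tending to one as the sample grows.

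\begin{thm}\label{th:cross}
Consider the kernel that holds with probability $1/2$, and otherwise draws two uniform nodes and performs their crossing-over if it is defined. On the stock of a $d$-redundant grammar with $N\ge2$, it is irreducible and $\tmix\le N^{Cd}$.
\end{thm}

The proof is in Appendix \ref{app:cross}.

So far the rule counts were fixed. In an ambiguous grammar, a speaker can also understand a sentence in a new way, and this changes the counts. Let $\cR$ be a finite set of expressions with weights $p(e)>0$. For a derivation tree $t$, let $p(t)$ be the product of the weights of its expressions. For a treebank $T$ in which $t$ has multiplicity $T(t)$, put
\[
\nu(T)=\prod_t\frac{p(t)^{T(t)}}{T(t)!}.
\]
When $p$ is a probabilistic grammar and the number of trees is fixed, this is proportional to the law of an independent sample.

\begin{dfn}[Communication with parsing]
The state is a treebank. With probability $1/2$, apply $q$ to a uniform forest representing it. With probability $1/4$, do nothing. With probability $1/4$, pick one of its trees uniformly, and let $\cR'$ be the set of expressions used by the others. If the chosen tree uses only $\cR'$, replace it by a tree of the same sentence that uses only $\cR'$, drawn with probability proportional to $p$.
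\end{dfn}

The set of available rules is thus read from the current text, and it is preserved by the chain. The chain is reversible for $\nu$, so that all its states are recurrent.

\begin{thm}\label{th:parse}
For every finite weighted set of expressions $(\cR,p)$, ambiguous or not, there is a constant $C(\cR,p)$ with the following property. On every communicating class of treebanks with $W\ge2$ words, the communication chain with parsing has $\tmix\le W^{C(\cR,p)}$.
\end{thm}

The proof is in Appendix \ref{app:parse}. It gives no explicit value for the exponent.

The restriction to $\cR'$ cannot simply be dropped. Take the union of the natural grammars for the sentences $u\,\#\,\tilde u\,\$\,w$ and $u\,\#\,\tilde w\,\$\,w$, where $u,w\in\{a,b\}^*$ and the tilde denotes reversal. Use disjoint labels, end markers to avoid empty rules, and unit weights. Start from one sentence in which each of $u,w$ has $m$ letters $a$ and $m$ letters $b$. If all of $\cR$ could be used for parsing, the two analyses would communicate and have equal mass. But the chain could pass from one to the other only when $u=w$, an event of probability $1/\binom{2m}m$.

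\section{Comparison with Markov models}\label{sec:markov}

For a Markov model, the rule counts are the transition counts of a sequence $x_1\dots x_N$. The swap algorithm of \cite{KMUW} shuffles the sequence while keeping these counts. We use the following lazy form of it. With probability $1/2$, draw positions $a<b\le c<d$ uniformly. If $x_a=x_c$ and $x_b=x_d$, exchange the blocks $x_a\dots x_{b-1}$ and $x_c\dots x_{d-1}$. To keep the counts of the factors of length $m$, apply it to the sequence of overlapping factors of length $m-1$.

\begin{prop}
Start from any sequence of length $N\ge3$ with $k$ distinct letters. The swap algorithm converges to the uniform law on the sequences with the same first letter and transition counts, and $\tmix\le Ck^4N^{17}\log N$.
\end{prop}

\begin{proof}
Take one root, with a slot of label $x_1$. For each $t$ take a node of label $x_t$, which owns a slot of label $x_{t+1}$ if $t<N$. A forest is a single path, and all the sequences in question come from equally many forests. The algorithm lifts to a symmetric kernel on $\Omega$, the quadruple $(a,b,c,d)$ being undone by $(a,a+d-c,a+d-b,d)$.

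A swap at positions $a<c$ always detaches the cycle $[a,c)$. So neighbours have $\delta\ge3$, and they are obtained by an insertion at positions $b\in[a,c)$ and $d\notin[a,c)$. This is the block exchange with quadruple
\[
\begin{array}{ll}
(d,a,b,c)\ \text{ if }d<a,&(a,b,c,d)\ \text{ if }b>a,\ d>c,\\
(a,c,c,d)\ \text{ if }b=a,\ d>c,\qquad&(a,b,b,c)\ \text{ if }b>a,\ d=c.
\end{array}
\]
Each neighbour is thus reached with probability at least $N^{-4}/2$. By \eqref{eq:main} and Proposition \ref{pp:H}(ii), inequality \eqref{eq:cheeger} holds with $\Gamma=Ck^2N^8$.
\end{proof}

The closest earlier result is that of Anari \cite{Anari}. His flip--repair walk also detaches a cycle and inserts it again. He proves that its spectral gap is at least $2/n$ on the Euler tours of a directed graph with $n$ vertices of indegree and outdegree two, using a skew-symmetric determinant. Larger degrees are handled by running the walk on an enlarged graph, and Gao \cite{Gao} derives from this a sampler working in nearly linear time. For sampling Euler tours these bounds are much better than ours. Our bound concerns the swap chain on the original sequence, and our method extends to branching grammars. There, by Proposition \ref{pp:slow}, no polynomial bound independent of the grammar can hold.

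\section{Conclusion}

Local cut and paste is enough to reach the equilibrium of a parsed text.
\begin{itemize}
\item Four cuts connect all the forests of any toric grammar, and three do not.
\item Mixing can be slower than polynomial only if the label walk has a long lifetime. This can be checked from the rule counts before the chain is run.
\item Slow texts exist. They require branching, and a probabilistic grammar of polynomial size is unlikely to produce them.
\end{itemize}
These results describe a dynamics. They are not meant to give the best sampler, since Lemma \ref{lm:count} already allows a uniform forest to be drawn one slot at a time. Our exponents are probably far from optimal. Finding the true ones, and treating the partial parses of \cite{CM13}, are left open.

\appendix
\section{Proofs}

\subsection{The mixing theorem}\label{app:main}

We prove \eqref{eq:main} by bounding the right-hand side of \eqref{eq:telescope}. Fix $F$, $s$, $u$, $v$ and $\cJ$ as in Definition \ref{df:reduced}, and put $i=\lambda(s)=\lambda(x)$.

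\paragraph{Choice of a storage slot.}
Let $K$ consist of $i$ and the labels of the revealed nodes. A label outside $K$ has the same nodes and the same slots in $\cJ$ as in $\cS$. The two label walks therefore have the same transitions between labels outside $K$. Hence each sojourn of the walk of $\cJ$ outside $K$ has expected length at most $H$. When this walk starts at $i\in K$, each such sojourn follows a visit to $K$.

Among the labels of $\cJ$ that lie in $K$, choose $l$ maximizing $G_\cJ(i,l)$. Then $G_\cJ(i,l)\ge1$ and
\[
\sum_{j\notin K}G_\cJ(i,j)\le H\sum_{j\in K}G_\cJ(i,j)\le kH\,G_\cJ(i,l).
\]
Lemma \ref{lm:storage} thus applies to $\cJ$, $x$ and $l$ with $M\le kH$.

Put $s^\circ=s$ if $l=i$. Otherwise let $s^\circ$ be the slot occupied by some revealed node of label $l$. In both cases $s^\circ$ has label $l$ and is owned by a root of $\cS$ or a revealed node.

\paragraph{Extension of $\Psi$.}
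For a forest $\omega$ of $\cJ^l$, the formulas of Definition \ref{df:reduced} define fillings $\omega_u$ and $\omega_v$ of $\cS^l$. We build $\Psi(\omega)\in\Omega(\cS)$ in three steps.
\begin{enumerate}
\item Take $\omega_u$ if $r_\omega(x)\ne v$, and $\omega_v$ otherwise. This is a forest of $\cS^l$. It extends $F$, so the occupant of $s^\circ$ is not in the tree of $*$.
\item If $z$ is in the tree of $*$, cross over the occupants of $s_*$ and $s^\circ$. In either case, $z$ is now outside the tree of $*$.
\item Cross over $z$ and the occupant of $s_*$.
\end{enumerate}
If $z$ occupies $s_*$ from the start, the last two steps cancel. So this map extends the former $\Psi$.

\paragraph{Comparison of $f_u$ and $f_v$.}
Apply Lemma \ref{lm:storage} to $f\circ\Psi$, first with $A$ the set of roots of $\cJ$ other than $v$, then with $A$ the set of roots other than $u$. With the same $\zeta$ in both cases,
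\[
Z_u|f_u-\zeta|\le kH\,\Delta(f\circ\Psi),\qquad Z_v|f_v-\zeta|\le kH\,\Delta(f\circ\Psi)+\Delta' .
\]
Here $\Delta'$ is the sum of $|f(\omega_u)-f(\omega_v)|$ over the $\omega\in\Omega(\cJ)$ for which both fillings are forests. Since $Z_u\le Z_v$,
\begin{equation}\label{eq:step}
Z_u|f_u-f_v|\le2kH\,\Delta(f\circ\Psi)+\Delta' .
\end{equation}

\paragraph{Summation.}
Call \emph{block} a pair $(D,\mathcal C)$, where $D\subset V$ has at most six elements and $\mathcal C\subset\Omega$ is a maximal set of forests agreeing outside $D$. Put
\[
\mathcal D(f)=\sum_{(D,\mathcal C)}\Bigl(\max_{\mathcal C}f-\min_{\mathcal C}f\Bigr).
\]
We will charge each term on the right of \eqref{eq:step}, for all $F$ and $u$, to a block.

A term of $\Delta(f\circ\Psi)$ is $|f(\Psi(\omega))-f(\Psi(\omega'))|$, where $\omega'$ comes from $\omega$ by a crossing-over. Then $\omega'_u=(\omega_u)^{ww'}$, where $w,w'$ are the two nodes crossed, with $x$ replaced by $v$. Let $y$ and $y^\circ$ be the occupants of $s_*$ and $s^\circ$ in $\omega_u$. The three steps that build $\Psi(\omega)$ from $\omega_u$ move only nodes among $u,v,y,y^\circ,z$. In $\omega_u'$, the occupant of $s^\circ$ is still $y^\circ$, and that of $s_*$ is one of $y,w,w'$. Thus $\Psi(\omega)$ and $\Psi(\omega')$ both agree with $\omega_u$ on $V\setminus D$, where
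\[
D=\{u,v,y,y^\circ,w,w'\}\setminus\{z\}.
\]
They lie in a common block $(D,\mathcal C)$, to which we charge the term.

A given block is charged a bounded number of times. There are at most $6$ choices for $u$, and at most $6$ for $l=\lambda(y^\circ)$. The filling $\omega_u$ is known outside $D\cup\{z\}$, which leaves at most $7!$ choices for it. There are at most $7^2$ choices for $(w,w')$. These data determine the term. Indeed, $F$ is what the exploration of $\omega_u$ reveals before it reaches $u$, and $F$ then determines $v$, and hence $\cJ$ and $\omega$.

A term of $\Delta'$ is charged to the block with $D=\{u,v\}$ that contains $\omega_u$. By the same argument, each block receives at most four such terms. Now \eqref{eq:telescope} and \eqref{eq:step} give
\[
\sum_\pi|f(\pi)-\bar f|\le C\,kH\,\mathcal D(f).
\]

Finally, consider a block $(D,\mathcal C)$. Contract the edges from the nodes outside $D$ to their parents. This identifies $\mathcal C$ with the set of forests of a stock with node set $D$. By Theorem \ref{th:connect}, $\mathcal C$ is connected. The oscillation of $f$ on $\mathcal C$ is therefore at most the sum of $|f(\pi)-f(\pi')|$ over the pairs of neighbours in $\mathcal C$. Such a pair lies in at most $5N^{6-\delta(\pi,\pi')}$ blocks, because $D$ must contain the nodes on which it differs. This proves \eqref{eq:main}.\qed

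\subsection{Crossing-over}\label{app:cross}

We prove Theorem \ref{th:cross} by joining any two neighbours with at most $4d+2$ crossings-over. Say that a label is \emph{shared} in a forest if it is carried by nodes of two different trees.

\paragraph{Sharing a label.}
Suppose that $j$ is shared, and that $v,v'$ are two nodes of label $j$ in the same tree, named so that $v$ is not an ancestor of $v'$. Crossing $v$ with a node of label $j$ from another tree puts $v$ and $v'$ in different trees.

Now fix a label $i$, and take two copies of each expression of its sequence in the definition of redundancy. The two copies of the first are roots, so they are in different trees. If the two copies of an expression are in different trees, the labels of its closing brackets are shared. At most one crossing-over then separates the two copies of the next expression. So, from any forest, $i$ can be made shared by at most $d-1$ crossings-over.

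\paragraph{One swap.}
Let $\pi$ and $\pi'=\pi^{uv}$ be forests, so that neither of $u,v$ is an ancestor of the other. Suppose first that their label is shared. If they are in different trees, the swap is a crossing-over. Otherwise take $w$ with the same label in another tree. The swaps at $(u,w)$, $(u,v)$ and $(v,w)$, in this order, are crossings-over and lead to $\pi'$.

If the label is not shared, follow from $\pi$ a sequence of crossings-over that makes it shared, and stop as soon as it is. Until then, $\pi$ and $\pi^{uv}$ have the same partition into trees, and the next crossing-over has another label. It is therefore a crossing-over of both forests, and it commutes with the swap at $(u,v)$. We can thus apply the sequence to both forests and then use the first case. In all, $\pi$ and $\pi'$ are joined by at most $2d+1$ crossings-over.

\paragraph{Two swaps.}
If the intermediate filling is a forest, use the previous case twice. Otherwise $\pi=\rho^{uv}$ and $\pi'=\rho^{u'v'}$ are insertions of a filling $\rho$ with one cycle, where $u$ and $u'$ are on the cycle. The trees of $\rho^{uv}$ are those of $\rho$, with the component of the cycle added to the tree of $v$.

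Suppose that $v$ and $v'$ are in different trees of $\rho$. If $u\ne u'$, the crossing-over of $\pi$ at $(u',v')$ and that of $\pi'$ at $(u,v)$ give the same forest. If $u=u'$, the same is true of the crossing-over of $\pi$ at $(u,v')$ and that of $\pi'$ at $(v,v')$. So two insertions in different trees are joined by at most two crossings-over.

Call $\rho$ \emph{good} if it has insertions in at least two of its trees. Any two insertions of a good filling are joined by at most four crossings-over, passing through a third insertion if necessary.

If $\rho$ is not good, then $\pi$ and $\pi'$ have the same partition into trees, and no label of the cycle is shared in them. Any crossing-over of $\pi$ is then a crossing-over of $\pi'$. It commutes with both insertion swaps and leaves the cycle of $\rho$ intact. So it turns $\pi$ and $\pi'$ into two insertions of a new filling with the same cycle. Follow a sequence that makes $\lambda(u)$ shared. The filling must become good within $d-1$ steps, so $\pi$ and $\pi'$ are joined by at most $2d+2$ crossings-over.

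\paragraph{Comparison.}
Put $L=4d+2$, and join each pair of neighbours by a simple path of at most $L$ crossings-over. At most $N^{2L}$ forests lie within $L$ crossings-over of a given one, so each transition is used by at most $N^{4L}$ paths. Each transition has probability $N^{-2}$. The depth is at most $d$, so $H\le dN^d$. Hence \eqref{eq:main} gives \eqref{eq:cheeger} with $\Gamma\le CkdN^{d+4L+6}$, which proves the theorem.\qed

\subsection{Communication with parsing}\label{app:parse}

We prove Theorem \ref{th:parse}. In this proof all constants depend on $(\cR,p)$. The set of expressions in use is constant on a class, and $\cR$ has finitely many subsets. We may therefore assume that this set is $\cR$ itself. The number $n$ of trees and the number $W$ of words are also constant. Since there are no empty or unit rules, a treebank has at most $2W$ expressions.

\paragraph{Count vectors.}
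Write $c(T)\in\mathbb N^\cR$ for the rule counts of $T$. Call $c$ \emph{admissible} if $c\ge\one$ and its opening and closing brackets are balanced for each positive label. Whether $H$ is finite depends only on the support of $c$. By Lemma \ref{lm:count}, every admissible $c$ is therefore the count vector of a treebank. The total mass of these treebanks is
\[
\nu(c)=|\Omega(c)|\prod_ep(e)^{c_e}/c_e!\,.
\]
Let $\lambda(e)$ be the label of the opening bracket of $e$, and put $n_i=\sum_{\lambda(e)=i}c_e$, including for $i=0$. Lemma \ref{lm:count} and Stirling's formula give
\begin{equation}\label{eq:entropy}
\log\bigl(n_0!\,\nu(c)\bigr)=\Phi(c)+O(\log W),\qquad\text{where }\Phi(c)=\sum_ec_e\log\frac{p(e)\,n_{\lambda(e)}}{c_e}.
\end{equation}
The function $\Phi$ is concave on $\mathbb R_+^\cR$. On $[0,2W]^\cR$ it varies by $O(\log W)$ over bounded distances.

Fix a function $f$ on a class, and let $f_c$ be its mean given the counts $c$. With $\tilde q$ the kernel of the chain, put
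\[
\cE=\sum_{T,T'}\nu(T)\tilde q(T,T')|f(T)-f(T')|,\qquad U(c)=\sum_{c(T)=c}\nu(T)|f(T)-f_c| .
\]
Theorem \ref{th:main} and Proposition \ref{pp:H}(i) show that
\begin{equation}\label{eq:fibre}
\sum_cU(c)\le W^C\cE .
\end{equation}

\paragraph{Elementary steps.}
An \emph{elementary step} in $\mathbb N^\cR$ goes from $\xi+c(t)$ to $\xi+c(t')$, where $\xi\in\mathbb N^\cR$ and $t,t'$ are two trees of the same sentence. These steps generate a congruence $\equiv$, that is, an equivalence relation compatible with addition.

Each new parse changes $c-\one$ by an elementary step. Conversely, let $c=\one+\xi+c(t)$ be a count vector of the class, and put $c'=\one+\xi+c(t')$. Then $\one+\xi$ is admissible. For each treebank $T$ with counts $\one+\xi$, the move from $T+t$ to $T+t'$ is allowed. So the count vectors of the class, minus $\one$, form exactly one class of $\equiv$.

Suppose that $t$ and $t'$ belong to a fixed finite set. The quantities $\nu(T+t)$, $\nu(T+t')$ and $\nu(T+t)\tilde q(T+t,T+t')$ are then all at least $\nu(T)/(Cn)$. Insert $f(T+t)$ and $f(T+t')$ between $f_c$ and $f_{c'}$, and sum over $T$. This gives
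\[
\nu(\one+\xi)\,|f_c-f_{c'}|\le Cn\bigl(U(c)+\cE+U(c')\bigr).
\]
By \eqref{eq:entropy} and \eqref{eq:fibre}, it follows that
\begin{equation}\label{eq:elem}
\nu(c)\,|f_c-f_{c'}|\le W^C\cE .
\end{equation}

\paragraph{Nearly straight paths.}
We use a theorem of Eilenberg and Sch\"utzenberger \cite{ES}: every congruence on $\mathbb N^\cR$, seen as a set of pairs, is a finite union of sets of the form
\[
\Bigl\{(\alpha,\alpha')+\sum_{j=1}^Jm_j(\beta_j,\beta_j'):\ m_j\in\mathbb N\Bigr\},\qquad \alpha,\alpha',\beta_j,\beta'_j\in\mathbb N^\cR .
\]
We may take $(\beta_j,\beta'_j)\neq0$. For each of these sets, $\alpha\equiv\alpha'$ and $\alpha+\beta_j\equiv\alpha'+\beta_j'\equiv\alpha+\beta_j'$. Fix once and for all chains of elementary steps from $\alpha$ to $\alpha'$, and from $\alpha+\beta_j$ to $\alpha+\beta_j'$. They involve a finite set of trees.

Let $c,c'$ be any two count vectors of the class, and write $(c-\one,c'-\one)$ in the above form. As $\tau$ increases from $0$ to $1$, follow the points
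\[
\one+\alpha+\sum_j\Bigl[\bigl(m_j-\lfloor\tau m_j\rfloor\bigr)\beta_j+\lfloor\tau m_j\rfloor\beta_j'\Bigr],
\]
making simultaneous jumps one at a time. At the end replace $\alpha$ by $\alpha'$. Each jump is realized by a translate of one of the fixed chains. We obtain a path of $O(W)$ elementary steps from $c$ to $c'$ that stays at a bounded distance from the segment $[c,c']$.

By \eqref{eq:entropy} and concavity, $\nu\ge W^{-C}\min\{\nu(c),\nu(c')\}$ along this path. Choose for $c'$ a count vector of maximal mass. Summing \eqref{eq:elem} along the path gives $\nu(c)|f_c-f_{c'}|\le W^C\cE$ for every $c$. There are at most $(2W+1)^{|\cR|}$ count vectors, so together with \eqref{eq:fibre} we get
\[
\sum_T\nu(T)|f(T)-f_{c'}|\le W^C\cE .
\]
Replacing $f_{c'}$ by the mean of $f$ costs a factor $2$. This is \eqref{eq:cheeger} with $\Gamma=W^C$. The smallest stationary probability is $e^{-O(W\log W)}$, and the theorem follows.\qed

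\end{document}
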